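# Sharp ISS Estimates for the Gradient Flow of Single Hidden-Layer Linear Networks with Any Number of Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Oliveira, Siami and Sontag proved that the gradient flow of a linear network with one hidden layer, one input and one output is input-to-state stable (ISS) with respect to small gradient errors on certain invariant regions. They asked for such regions in general. We settle this problem for all dimensions and all nonzero targets. On every compact subset of the basin of the global minimizers, the flow is ISS with linear gain for small disturbances in $L^1$ or $L^2$. For disturbances of amplitude $\delta$, the induced error at time $t$ is at most of order $\min\{1,\delta+\delta^2t\}$, or its $2/3$ power if the target is rank deficient. These results are optimal as soon as there are two inputs or two outputs: the growth rates are attained, and for $p\notin\{1,2\}$ there is no nonempty set of initial conditions on which the flow is $L^p$-ISS. We also compute the exact energy margin and asymptotic gain, and give explicit invariant regions on which ISS for persistent disturbances holds when the imbalance between the layers is controlled.

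## I. Introduction

Models with many more parameters than their task requires often train quickly and generalize well [2]. Linear networks with a single hidden layer are a standard setting for studying this, since they solve an ordinary regression problem through a nonconvex and redundant parameterization.

Their training with exact gradients is well understood. In [3] the authors show that the gradient flow reaches a global minimizer from almost every initial condition. The imbalance between the layers is conserved [4], and in [5], [6] conserved quantities of this kind give exponential rates. In [7] convergence is derived from a margin on the initial loss. In [8] the authors prove sharp gradient inequalities for bounded factors, extending two-layer exponents which they attribute to Josz and Ouyang.

Less is known when the gradient is uncertain. The ISS theorems of [9], [10] assume that the loss is proper, which fails here because the minimizers form an unbounded set. In [11] the author treats multiplicative perturbations, for small initializations and over a finite horizon.

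The closest work is [1]. For one input and one output, its authors find sets which stay invariant under small bounded disturbances, and on which the loss satisfies an ISS estimate. They leave open the search for such regions in higher dimensions. The difficulty is that additive disturbances destroy both the conservation laws and the bounds on the factors used in the works above.

In this work we solve that problem. We first derive a dissipation inequality for the spectral norm of the residual. From it we obtain ISS estimates in all dimensions, on every compact set of initial conditions from which the undisturbed flow succeeds (Theorem 2). We then construct disturbances showing that the estimates are optimal (Theorem 3). The outcome is the following classification (Theorem 4).

| Is the flow $L^p$-ISS? | $p=1$ | $1<p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|---|
| One input and one output | yes | no | yes | yes | yes [1] |
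| All other dimensions | yes | no | yes | no | no |

In particular, the literal extension of the theorem of [1] is false, and a sharp time-dependent estimate takes its place. We finish by showing that the extension does hold, in every dimension, if the errors come from noise in the target or if a balancing term is added to the loss (Theorem 5).

## II. Motivation and Formulation

### A. Preliminary Definitions

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. For a signal $w$, $\|w\|_p$ is the $L^p(0,\infty)$ norm of $|w(t)|$. Vertical stacking is denoted by $[P;Q]$. The positive constants $c,C$ may change from line to line.

We often use the following *barrier principle*. Let $f$ be absolutely continuous with $f(0)\le0$, and suppose that $\dot f\le q$ almost everywhere on $\{f>0\}$, where $q\ge0$. Then $f(t)\le\int_0^tq$, as one sees by integrating from the last time at which $f\le0$.

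### B. Overparameterized Regression and its Gradient Flow

As in [1], we consider the factorization loss

$$\mathcal L(P,Q)=\tfrac12|Y-PQ^\top|^2,\qquad P\in\mathbb R^{n\times k},\quad Q\in\mathbb R^{m\times k}.\tag{1}$$

The target $Y\ne0$ has rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. After transposing if necessary, $n\ge m$. We assume only $k\ge m$, while [1] takes $k\ge n$. Put

$$\nu=0\ \text{ if }r=m,\qquad \nu=\tfrac12\ \text{ if }r<m.$$

To a state $Z=[P;Q]$ we associate

$$W=PQ^\top,\qquad E=Y-W,\qquad D=P^\top P-Q^\top Q,$$
$$e=\|E\|,\qquad d=\|D\|,\qquad M=\max\{\|P\|,\|Q\|\}.$$

We call $E$ the residual and $D$ the imbalance. Since $e^2\le2\mathcal L\le me^2$, estimates on $e$ are estimates on the loss.

For a locally integrable disturbance $w=[U;V]$, the dynamics are

$$\dot P=EQ-\mu PD+U,\qquad \dot Q=E^\top P+\mu QD+V.\tag{2}$$

Equivalently, $\dot Z=-\nabla\mathcal L_\mu+w$ with $\mathcal L_\mu=\mathcal L+\frac\mu4|D|^2$. **Unless stated otherwise $\mu=0$**, which is the system of [1]. Solutions exist for all $t\ge0$ and all $\mu\ge0$, because

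$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|Z|^2=2\langle E,W\rangle-\mu|D|^2+\langle Z,w\rangle\le\tfrac12|Y|^2+|Z||w|.\tag{3}$$

Let $\mathcal T=\{e=0\}$ be the target set. Let $\mathcal B$ be its basin, the set of initial conditions for which $e(t)\to0$ when $w=0$.

We say that the system is *$L^p$-ISS on a set $K$* if there are $\delta_0>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$e(t)\le\beta(e(0),t)+\gamma(\|w\|_p)$$

whenever $Z(0)\in K$, $\|w\|_p\le\delta_0$ and $t\ge0$. For $p=\infty$ this is the property obtained in [1]. It forces $K\subseteq\mathcal B$.

### C. The Residual Norm as a Candidate Lyapunov Function

The dissipation rate in [1, Theorem 1] is $\sigma_{\min}^2(P)+\sigma_{\min}^2(Q)$. Working with $e$ instead of $\mathcal L$, we only need to control the factors along one pair of directions.

**Theorem 1.** *Let $\mu\ge0$. At each state choose unit vectors $u,v,x$ with $Ev=eu$, $E^\top u=ev$ and $Dx=\pm dx$, and put $\rho=(|P^\top u|^2+|Q^\top v|^2)^{1/2}$. Along any solution, for almost every $t$,*

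$$\dot e\le-\rho\,(e\rho-|w|),\tag{4}$$
$$\dot d\le-2|Zx|\,(\mu d|Zx|-|w|).\tag{5}$$

*Moreover, at every state,*

$$\rho^2\ge2(e-\sigma_1),\tag{6}$$
$$\rho\ge\Big(\frac e{\sigma_r}\Big)^{\nu}\,\frac{\sigma_r-e}{M}\quad\text{if }e<\sigma_r,\tag{7}$$
$$M^2\le d+\|W\|,\qquad d\le|Zx|^2\le d+2\|W\|.\tag{8}$$

*Proof.* Differentiating along (2) gives

$$\dot W=EQQ^\top+PP^\top E+UQ^\top+PV^\top,$$
$$\dot D=-\mu(Z^\top ZD+DZ^\top Z)+P^\top U+U^\top P-Q^\top V-V^\top Q.\tag{9}$$

The functions $Z,e,d$ are locally absolutely continuous. Fix a time $t>0$ at which they are differentiable and (2) holds. The function $\tau\mapsto e(\tau)-u^\top E(\tau)v$ is nonnegative and vanishes at $t$, so

$$\dot e=-u^\top\dot Wv=-e\rho^2-u^\top UQ^\top v-u^\top PV^\top v.$$

Cauchy–Schwarz gives (4). In the same way $\dot d=\pm x^\top\dot Dx$, which gives (5).

Since $|u^\top Wv|\le\rho^2/2$, we have

$$2e\le2u^\top Yv+\rho^2,\tag{10}$$

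and (6) follows.

Now let $e<\sigma_r$. If $r=m$, then $M\rho\ge|Wv|\ge|Yv|-e\ge\sigma_r-e$, which is (7). If $r<m$, put $z=[u;v]$ and $H=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$. The vector $(H-eI)z=[Wv;W^\top u]$ has norm at most $M\rho$. Each eigenvalue $\lambda$ of $H$ is either nonpositive or at least $\sigma_r$, and $(\lambda-e)^2/\lambda$ increases for $\lambda>e$. Hence every eigenvalue satisfies $\lambda\le\sigma_r(\lambda-e)^2/(\sigma_r-e)^2$, and

$$2u^\top Yv=z^\top Hz\le\frac{\sigma_rM^2}{(\sigma_r-e)^2}\,\rho^2.$$

The fraction is at least one, because $M^2\ge\|W\|\ge\sigma_r-e$. So (10) gives $e\le\sigma_rM^2\rho^2/(\sigma_r-e)^2$, which is (7).

Finally, the identity $(PP^\top)^2=PDP^\top+WW^\top$ implies $\|P\|^4\le d\|P\|^2+\|W\|^2$, and thus $\|P\|^2\le d+\|W\|$. The same holds for $Q$. The numbers $|Px|^2$ and $|Qx|^2$ differ by $d$ and are at most $M^2$. Their sum therefore lies between $d$ and $2M^2-d$, which proves (8). ∎

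*Remark 1.* Inequality (7) is a spectral-norm counterpart of the two-layer gradient inequalities in [8], where the same exponents and a factor $1/M$ appear. Spectral norms of the residual are also tracked in [11], [12]. For our purposes it matters that (7) holds on all of $\{e<\sigma_r\}$.

For $\delta\ge0$, let $\Gamma(\delta)$ be the unique solution of

$$2\Gamma^2(\Gamma-\sigma_1)=\delta^2,\qquad\Gamma\ge\sigma_1.$$

**Corollary 1.** *Every solution satisfies, almost everywhere,*

$$\tfrac{\mathrm d}{\mathrm dt}e^2\le\tfrac12|w|^2,\qquad \tfrac{\mathrm d}{\mathrm dt}e^2\le-e^2\rho^2+|w|^2.\tag{11}$$

*If $e\le\sigma_r$ on $[0,t]$ and $N_0\ge\sqrt{d(0)+4\sigma_1}$, then*

$$M(t)\le N_0+\int_0^t|w|.\tag{12}$$

*If $\|w\|_\infty\le\delta$, then*

$$e(t)\le\max\{e(0),\Gamma(\delta)\},\qquad\limsup_{t\to\infty}e(t)\le\Gamma(\delta).\tag{13}$$

*Proof.* Multiplying (4) by $2e$ and applying Young's inequality gives (11).

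If $e\le\sigma_r$, then $\|W\|\le2\sigma_1$. By (8), both $M$ and $|Zx|$ are then at most $\sqrt{d+4\sigma_1}$. By (5), this square root has derivative at most $|w|$, which gives (12).

By (6), both $\rho$ and $e\rho-\delta$ have positive lower bounds on $\{e\ge\Gamma(\delta)+\varepsilon\}$, for each $\varepsilon>0$. Hence (4) gives (13). ∎

## III. The Scalar and Vector Cases ($n=m=1$, $k\ge1$)

In this section $Y=\sigma>0$; a negative target is handled by changing the signs of $Q$ and $V$. Following [1], define

$$\mathcal R_\alpha=\{|P+Q|\ge\alpha\},\qquad0<\alpha<2\sqrt\sigma,$$

and put $\psi(s)=s(\sigma-s^2/4)$. The sufficiency part of the next result is the argument of [1, Theorem 2]. We add its converse and the finite values of $p$.

**Proposition 1.** *The set $\mathcal R_\alpha$ is forward invariant under all disturbances with $\|w\|_\infty\le\delta$ if and only if $\sqrt2\,\delta\le\psi(\alpha)$. The system is $L^p$-ISS on $\mathcal R_\alpha$ for every $2\le p\le\infty$.*

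*Proof.* Let $s=|P+Q|$. We have $\frac{\mathrm d}{\mathrm dt}(P+Q)=E(P+Q)+U+V$ and $W\le s^2/4$, so

$$\dot s\ge\psi(s)-\sqrt2|w|.$$

Scalar comparison gives sufficiency. Equality holds for $P=Q=\frac s2g^\top$ and $U=V=-\frac\delta{\sqrt2}g^\top$, with $g$ a unit vector, and this gives necessity.

For $p<\infty$, let $\psi_0=\min_{[\alpha/2,\alpha]}\psi>0$. When $s\in[\alpha/2,\alpha]$,

$$-\dot s\le\sqrt2|w|-\psi_0\le\psi_0^{1-p}(\sqrt2|w|)^p.$$

By the barrier principle, $s$ stays above $\alpha/2$ if $\|w\|_p$ is small. For $p=\infty$ the same follows from invariance. Hence $\rho^2=|P|^2+|Q|^2\ge\alpha^2/8$, and (11) gives

$$e(t)^2\le\exp(-\alpha^2t/8)\,e(0)^2+\int_0^t\exp\big(-\alpha^2(t-\tau)/8\big)|w(\tau)|^2\,\mathrm d\tau.$$

For $p\ge2$, Hölder's inequality bounds the integral by $C\|w\|_p^2$. ∎

*Remark 2.* When $w=0$, the set $\{P+Q=0\}$ is invariant, and $W\le0$ on it. It is therefore disjoint from $\mathcal B$, so every compact subset of $\mathcal B$ lies in some $\mathcal R_\alpha$.

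## IV. The General Case

In the vector case, large factors increase the dissipation rate. In general we only have (7), which deteriorates as $M$ grows. The following example shows that the deterioration is real. Take $n=2$, $m=k=1$, and

$$Y=\begin{bmatrix}1\\0\end{bmatrix},\qquad P=R\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad Q=\frac{\cos\theta}R,\qquad0\le\theta\le\frac\pi2.$$

Then $e=\sin\theta$ rises from $0$ to $1$, while $|\nabla\mathcal L|\le1/R$ throughout. Robustness thus depends on how quickly a disturbance can enlarge the factors, and this is what (12) controls.

### A. The ISS Estimates

Put $\kappa=\sigma_r^{2-2\nu}/8$. Let $\phi(s,\tau)$ be the solution at time $\tau$ of $\phi'=-\phi^{1+2\nu}$ with initial value $s$, that is,

$$\phi(s,\tau)=s\exp(-\tau)\ \text{ if }\nu=0,\qquad\phi(s,\tau)=\frac s{1+s\tau}\ \text{ if }\nu=\tfrac12.$$

**Lemma 1.** *Let $\mu\ge0$. Suppose that $e\le\sigma_r/2$ and $M\le N$ on $[0,t]$, where $N$ is a positive, continuous, nondecreasing function. Put $y(t)=\phi\big(e(0),\kappa\int_0^tN^{-2}\big)$. Then*

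$$e(t)\le y(t)+\min\Big\{\sqrt2N(t)\|w\|_1,\ \ \|w\|_2,\ \ \big(\sqrt{2/\kappa}\,N(t)\|w\|_\infty\big)^{\frac1{1+\nu}}\Big\}.$$

*Proof.* By (7), $\rho^2\ge2\kappa e^{2\nu}/N^2$. Also $\dot y=-\kappa y^{1+2\nu}/N^2$. Hence $\frac12e\rho^2\ge-\dot y$ wherever $e>y$. On that set, (4), (11) and $\rho\le\sqrt2N(t)$ give

$$\tfrac{\mathrm d}{\mathrm d\tau}(e-y)\le\sqrt2N(t)|w|,\qquad\tfrac{\mathrm d}{\mathrm d\tau}(e^2-y^2)\le|w|^2.$$

The barrier principle yields the first two bounds.

Let $\vartheta$ be the third entry of the minimum. Wherever $e>y+\vartheta$, we have $e\rho\ge\sqrt{2\kappa}\,\vartheta^{1+\nu}/N(t)=2\|w\|_\infty$. There (4) gives $\dot e\le-\frac12e\rho^2\le\dot y$, and the barrier principle yields the third bound. ∎

**Proposition 2.** *If $2e(0)^2+\|w\|_2^2<2\sigma_r^2$, then $e(t)\to0$.*

*Proof.* By (11), $\sup_te(t)<\sigma_r$ and $\int_0^\infty e^2\rho^2<\infty$. The function $e^2-\frac12\int_0^t|w|^2$ is nonincreasing and bounded below, so $e$ has a limit. By (12) and Cauchy–Schwarz, $M(t)^2\le C(1+t)$. If the limit of $e$ were positive, (7) would give $e^2\rho^2\ge c/(1+t)$ for large $t$, which is not integrable. ∎

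This hypothesis is a spectral-norm version of the margin condition of [7], and it does not restrict the imbalance. Taking $w=0$ shows that $\{e<\sigma_r\}\subseteq\mathcal B$, so $\mathcal B$ is open. By the result of [3] recalled in the introduction, $\mathcal B$ has full measure. The next theorem therefore covers almost every initialization.

**Theorem 2.** *Let $K\subset\mathcal B$ be compact. There are $c,C,\delta_0>0$ such that the following hold for all $Z(0)\in K$, $0\le\delta\le\delta_0$ and $t\ge0$.*

1. *If $\|w\|_1\le\delta$ or $\|w\|_2\le\delta$, then*
$$e(t)\le C\phi(e(0),ct)+C\delta.\tag{14}$$
2. *If $\|w\|_\infty\le\delta$, then*
$$e(t)\le C\phi(e(0),ct)+C\min\{1,\delta+\delta^2t\}^{\frac1{1+\nu}}.\tag{15}$$

*Proof.* Let $p\in\{1,2,\infty\}$ and $\|w\|_p\le\delta\le\delta_0\le1$. We may take $\delta>0$, since the case $\delta=0$ follows in the limit.

Assume first that $e(0)\le\sigma_r/4$ and $\sqrt{d(0)+4\sigma_1}\le N_0$. We apply Lemma 1 with $N(t)=N_0+\int_0^t|w|$, as (12) allows. By Hölder's inequality, $N(t)\le N_0+1$ for $t\le1/\delta$. Set $c=\kappa/(N_0+1)^2$. Since $\phi(s,\tau)\le\max\{1,s\}/\tau$,

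$$y(t)\le\phi\big(e(0),c\min\{t,1/\delta\}\big)\le\phi(e(0),ct)+C\delta.\tag{16}$$

It remains to check the hypothesis $e\le\sigma_r/2$.

For $p=1$, Lemma 1 gives $e\le\sigma_r/4+\sqrt2(N_0+1)\delta$ for as long as $e\le\sigma_r/2$. If $\delta_0$ is small, $e$ therefore never reaches $\sigma_r/2$. For $p=2$, (11) gives $e^2\le\sigma_r^2/16+\delta^2/2$, with the same conclusion. In both cases Lemma 1 and (16) prove (14).

For $p=\infty$, (11) gives $e\le\sigma_r/2$ while $\delta^2t\le\sigma_r^2/4$. On that interval

$$N(t)\delta\le N_0\delta+\delta^2t\le C\min\{1,\delta+\delta^2t\},$$

so Lemma 1 and (16) prove (15). At later times the minimum in (15) is at least $\min\{1,\sigma_r^2/4\}$, and $e\le\Gamma(1)$ by (13). So (15) holds for all $t$. The constants obtained so far depend only on $Y$ and $N_0$.

Now consider a general $K$, and let $e^0$ be the residual norm of the undisturbed solution. It is nonincreasing by (4). The sets $\{Z(0):e^0(T)<\sigma_r/8\}$ are open, increase with $T$, and cover $K$, so one of them contains $K$. Fix that $T$.

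By (3), all solutions under consideration are uniformly bounded on $[0,T]$. Grönwall's inequality then gives $|e-e^0|\le C\delta$ on that interval. Thus $e\le e(0)+C\delta$ on $[0,T]$, $d(T)$ is uniformly bounded, and $e(T)\le\sigma_r/4$ if $\delta_0$ is small.

We now apply the first part from time $T$. The stated estimates follow because $\phi$ is nondecreasing and $1$-Lipschitz in $s$, and $\phi(s,c\max\{t-T,0\})\le C\phi(s,ct)$ for bounded $s$. ∎

### B. Paths Between the Equilibria

To show that Theorem 2 is optimal, we connect equilibria by paths on which the gradient is small. The description of equilibria by singular vectors is classical [13]; see also [1, Theorem 3] and [14]. We need the following version.

**Lemma 2.** *Every equilibrium is joined, by a Lipschitz path of equilibria with constant $W$, to a point of the form*

$$P=\sum_{i=1}^j\sqrt{s_i}\,u_ig_i^\top,\qquad Q=\sum_{i=1}^j\sqrt{s_i}\,v_ig_i^\top.\tag{17}$$

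*Here $(u_i)$, $(v_i)$, $(g_i)$ are orthonormal families, $s_i>0$, $Yv_i=s_iu_i$ and $Y^\top u_i=s_iv_i$. Every point of this form is an equilibrium with $D=0$ and $e\le\sigma_1$.*

*Proof.* At an equilibrium $EQ=0$ and $E^\top P=0$, so $EW^\top=0$ and $E^\top W=0$. A compact SVD $W=\Psi S\Phi^\top$ therefore satisfies $E\Phi=0$ and $E^\top\Psi=0$. Equivalently, $Y\Phi=\Psi S$ and $Y^\top\Psi=\Phi S$.

With $W$ and $E$ fixed, the equations $PQ^\top=W$, $EQ=0$, $E^\top P=0$ are affine in each factor separately. We may thus move one factor along a segment between two solutions. If $W=0$, move $P$ to zero and then $Q$ to zero.

Otherwise, move $P$ to $\Psi A$, where $A=\Psi^\top P$. Since $AQ^\top=S\Phi^\top$, the matrix $A$ has full row rank. Write $A=G\Omega^\top$ with $G\succ0$ and $\Omega^\top\Omega=I$, and move $Q$ to $\Phi SG^{-1}\Omega^\top$. The pair $(\Psi G\Omega^\top,\Phi SG^{-1}\Omega^\top)$ solves the equations for every $G\succ0$, and moving $G$ linearly to $S^{1/2}$ gives (17).

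At a point (17), the residual is an SVD of $Y$ with $j$ terms deleted. This gives the last assertion. ∎

We call (17) a *normal form*, and its summands *modes*. To *rescale* a mode is to replace its two coefficients $\sqrt{s_i},\sqrt{s_i}$ by $\xi,s_i/\xi$, with $\xi>0$ varying monotonically. This traces a path of equilibria with constant $W$.

The next family generalizes the example that opened this section. Let $Z'=[P';Q']$ be a normal form, possibly zero, with residual $Y'$. Choose

- a unit vector $a\in\mathbb R^n$ with $P'^\top a=0$;
- a unit or zero vector $b\in\mathbb R^m$ with $Q'^\top b=0$;
- orthonormal vectors $g,h\in\ker Z'$, where $h$ is not needed if $b=0$.

Write $\Pi_a=I-aa^\top$ and $\Pi_b=I-bb^\top$. For $R\ge1$, define $Z_R(a,b)$ by

$$P=P'+R\,ag^\top+R^{-1}\Pi_aY'b\,h^\top,\qquad Q=Q'+R^{-1}Y'^\top a\,g^\top+R\,bh^\top.$$

Multiplying out gives $W=P'Q'^\top+aa^\top Y'+\Pi_aY'bb^\top$, so $E=\Pi_aY'\Pi_b$. Consequently $Eb$, $E^\top a$, $EQ'$ and $E^\top P'$ all vanish. Only the terms of order $R^{-1}$ contribute to the gradient, and

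$$|\nabla\mathcal L|^2=\frac{|EY'^\top a|^2+|E^\top Y'b|^2}{R^2}\le\frac{2\sigma_1^2e^2}{R^2},\qquad e\le\sigma_1.\tag{18}$$

**Lemma 3.** *Let $(n,m)\ne(1,1)$ and let $Z_*$ be an equilibrium. There are a constant $C$ and a normal form $Z^\dagger$, with at most one mode and with $e=\sigma_1$, such that the following holds. For every $R\ge1$, a Lipschitz path of length at most $CR$ joins $Z_*$ to $Z^\dagger$, and along it*

$$e\le\sigma_1,\qquad|\nabla\mathcal L|\le\sqrt2\,\sigma_1e/R.$$

*If $Y$ is not an invertible square matrix, then $Z^\dagger=0$.*

*Proof.* By Lemma 2 we may start at a normal form with $j$ modes. If $j=0$, take $Z^\dagger=0$.

Suppose $j\ge2$. Let $Z'$ consist of the modes $3,\dots,j$, and take $g=g_1$, $h=g_2$. Rescaling the first two modes leads to $Z_R(u_1,v_2)$. Now rotate $a$ from $u_1$ to $u_2$ in their common plane, keeping $b=v_2$. The endpoint is

$$P=P'+R\,u_2g_1^\top,\qquad Q=Q'+R^{-1}s_2v_2g_1^\top+R\,v_2g_2^\top.$$

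This is an equilibrium with $Pg_2=0$ and $Ev_2=0$, so the last term of $Q$ can be shrunk to zero through equilibria. A rescaling then gives a normal form with $j-1$ modes, which does not depend on $R$. Repeat until $j=1$.

For $j=1$, take $Z'=0$, $b=0$ and $g=g_1$, and rescale to $Z_R(u_1,0)$. Since $n\ge2$, we can move $a$ along a circular arc to any unit vector. There are two cases.

- If $r<n$, end at $a\in\ker Y^\top$. Then $Q=0$, and $P=Rag^\top$ can be shrunk to zero through equilibria.
- If $r=n=m$, end at a left singular vector for $\sigma_n$, and rescale to a normal form. Its residual has singular values $\sigma_1,\dots,\sigma_{n-1},0$, so $e=\sigma_1$.

The number of pieces is independent of $R$, and each has length $O(R)$. Each piece either consists of equilibria or satisfies (18). ∎

### C. Optimality of the Estimates

Any Lipschitz curve solves (2) with $w=\dot Z+\nabla\mathcal L_\mu(Z)$. In particular, suppose that $|\nabla\mathcal L_\mu|\le\eta$ on a path of length $\ell$. Following it at speed $\eta$ takes time $\ell/\eta$ and uses a disturbance with

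$$\|w\|_p\le2\eta^{1-1/p}\ell^{1/p},\qquad1\le p\le\infty.\tag{19}$$

For $p>1$, a path of equilibria can therefore be followed at arbitrarily small cost.

**Theorem 3.** *Let $(n,m)\ne(1,1)$, and fix any initial condition $Z(0)$.*

1. *For every $2<p\le\infty$ and $\delta>0$, a compactly supported disturbance with $\|w\|_p\le\delta$ brings the state to rest at an equilibrium with $e=\sigma_1$ and $\operatorname{rank}W\le1$. If $Y$ is not an invertible square matrix, this equilibrium is the origin.*
2. *For every $\delta>0$,*
$$\max_{\|w\|_\infty\le\delta}\ \limsup_{t\to\infty}e(t)=\Gamma(\delta).$$
3. *If $Z(0)\in\mathcal T$, there are $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $t\ge C/\delta$,*
$$c\min\{1,\delta^2t\}^{\frac1{1+\nu}}\le\sup_{\|w\|_\infty\le\delta}e(t)\le C\min\{1,\delta^2t\}^{\frac1{1+\nu}}.$$
4. *If $Z(0)\in\mathcal B$, $1<p<2$ and $\delta>0$, then $\sup_{\|w\|_p\le\delta}\sup_te(t)=\infty$. This statement also holds for $n=m=1$.*

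*Proof.* Along the undisturbed solution, $e$ is nonincreasing and $D$ is constant. The solution is thus bounded by (8), and by LaSalle's principle it accumulates at an equilibrium $Z_*$. Wait until the state is within $\varepsilon$ of $Z_*$, and then follow the segment to $Z_*$ in unit time. This costs $O(\varepsilon)$ in every $L^p$ norm. In 1), 2) and 4) we may therefore start our constructions at $Z_*$.

*Statement 1).* Follow the path of Lemma 3 with $\eta=\sqrt2\sigma_1^2/R$. By (19), the cost is at most $CR^{2/p-1}$, which tends to zero as $R\to\infty$.

*Statement 2).* The upper bound is (13). To attain it, first steer to $Z^\dagger=[P^\dagger;Q^\dagger]$ as in 1). There is a unit vector $g\in\ker Z^\dagger$, because either $Z^\dagger=0$, or $Z^\dagger$ has one mode and $k\ge m=n\ge2$.

Let $(u,v)$ be a top singular pair of the residual at $Z^\dagger$. The equilibrium equations give $(P^\dagger)^\top u=0$ and $(Q^\dagger)^\top v=0$. Under the constant disturbance $w=\frac\delta{\sqrt2}[u;-v]g^\top$, the solution is therefore $Z=Z^\dagger+\xi[u;-v]g^\top$, where

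$$\dot\xi=\frac\delta{\sqrt2}-(\sigma_1+\xi^2)\xi,\qquad e=\sigma_1+\xi^2.$$

This scalar equation converges to its unique equilibrium, at which $2e^2(e-\sigma_1)=\delta^2$.

*Statement 3).* The upper bound is (15), since $e(0)=0$ and $\delta\le\delta^2t$ for $t\ge1/\delta$.

For the lower bound, we claim that there are constants $C_1,C_2$ with the following property. For each $R\ge1$, some path of length at most $C_1R$ leads from $Z(0)$ to a point with $e\ge\sigma_r$, and along it

$$|\nabla\mathcal L|\le C_2\,e^{1+\nu}/R.\tag{20}$$

For $\nu=0$ this is Lemma 3.

For $\nu=\frac12$, pass to a normal form, which has $r$ modes. Let $Z'$ be obtained by deleting one mode $(s,u,v,g)$, so that $Y'=suv^\top$. Since $r<m\le\min\{n,k\}$, there are unit vectors $u_0\in\ker Y^\top$, $v_0\in\ker Y$, and $h$ orthogonal to all the $g_i$. Rescaling the chosen mode and then growing the term $Rvh^\top$ in $Q$ leads, within $\mathcal T$, to $Z_R(u,v)$. Continue along $Z_R(a,b)$ with

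$$a=u\cos\theta+u_0\sin\theta,\qquad b=v\cos\theta+v_0\sin\theta,\qquad0\le\theta\le\tfrac\pi2.$$

Here $E=s(\Pi_au)(\Pi_bv)^\top$, so $e=s\sin^2\theta$. The equality in (18) gives

$$|\nabla\mathcal L|=\sqrt2\,s^2\cos\theta\sin^3\theta/R\le\sqrt{2s}\,e^{3/2}/R.$$

This proves the claim.

Given $t\ge2C_1/\delta$, choose $R=\delta t/(2C_1)$. Stop the path at the first point where

$$e=\min\Big\{\sigma_r,\ \Big(\frac{\delta R}{2C_2}\Big)^{\frac1{1+\nu}}\Big\}.$$

Up to that point, (20) gives $|\nabla\mathcal L|\le\delta/2$. At speed $\delta/2$ the trip takes time at most $t$ and uses $|w|\le\delta$. By first waiting at $Z(0)$, we arrive exactly at time $t$. Since $\delta R=\delta^2t/(2C_1)$, the lower bound follows.

*Statement 4).* Now $Z_*\in\mathcal T$. Pass to a normal form and rescale its first mode so that $Pg_1=Ru_1$. For each $R$, this has arbitrarily small cost by (19).

Fix $A>0$. During a time interval of length $R^{-2}$, hold $P$ fixed and impose $\dot Q=AR\,v_1g_1^\top$. At the end $Ev_1=-Au_1$, so $e\ge A$. Throughout the interval $e\le A$, and hence

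$$|w|\le|\dot Z|+e|Z|\le C_AR,$$

with $C_A$ independent of $R$. The cost is at most $C_AR^{1-2/p}$, which tends to zero because $p<2$. This construction does not use $n\ge2$. ∎

We can now state the complete answer to the question of [1].

**Theorem 4.** *Let $1\le p\le\infty$. If $p\in\{1,2\}$, or if $n=m=1$ and $p\ge2$, then the system is $L^p$-ISS on every compact subset of $\mathcal B$. In every other case it is not $L^p$-ISS on any nonempty set.*

*Proof.* The positive cases follow from Theorem 2, Proposition 1 and Remark 2. The negative cases follow from statements 1) and 4) of Theorem 3, since a set on which the system is $L^p$-ISS must lie in $\mathcal B$. ∎

*Remark 3.* For $p>2$ the state comes to rest outside $\mathcal T$, so the failure persists if the error is measured by the distance to $\mathcal T$. Also, $\Gamma(\delta)\to\sigma_1$ as $\delta\to0$. In spectral norm, the worst long-run error under vanishingly small disturbances thus equals the error of the zero predictor.

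*Remark 4.* The energy margin $2\sigma_r^2$ of Proposition 2 is exact at every point of $\mathcal T$, in all dimensions. To see this, pass to a normal form at arbitrarily small cost, and replace both coefficients of a weakest mode $(\sigma_r,u,v,g)$ by $\xi$. Then $-\nabla\mathcal L=F(\xi)[u;v]g^\top$, with $F(\xi)=\xi(\sigma_r-\xi^2)$. As in the classical construction of minimum-action paths [15], we run the flow backwards, imposing $\dot\xi=-F(\xi)-\eta$ with $\eta>0$. This reaches an equilibrium with $e=\sigma_r$ using energy

$$\int_0^{\sqrt{\sigma_r}}\frac{2(2F+\eta)^2}{F+\eta}\,\mathrm d\xi\le8\int_0^{\sqrt{\sigma_r}}(F+\eta)\,\mathrm d\xi=2\sigma_r^2+8\eta\sqrt{\sigma_r},$$

and $\eta$ is arbitrary.

### D. Invariant Sets When the Imbalance Is Controlled

The paths of Lemma 3 pass through states of large imbalance. When this is prevented, the invariant-set theorem of [1] has an analogue in every dimension. We consider two situations. In the first, the loss includes the balancing term of [16]. In the second, the gradient is computed from a noisy target $Y+\Delta(t)$. For $\bar d>0$, define

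$$\mathcal S_{\bar d}=\{e\le\sigma_r/2,\ d\le\bar d\},\qquad\bar N=\sqrt{\bar d+2\sigma_1}.$$

**Theorem 5.** *Let $\mu\ge0$ and $0\le\delta\le\sigma_r^2/(6\bar N)$. Assume one of the following:*

1. *$\|w\|_\infty\le\delta\le\mu\bar d^{3/2}$;*
2. *$U=\Delta Q$ and $V=\Delta^\top P$, with $\sqrt2\,\bar N\|\Delta\|_\infty\le\delta$.*

*Then $\mathcal S_{\bar d}$ is forward invariant, and solutions starting in it satisfy, for all $t\ge0$,*

$$e(t)\le\phi\big(e(0),\kappa t/\bar N^2\big)+\big(\sqrt{2/\kappa}\,\bar N\delta\big)^{\frac1{1+\nu}}.$$

*Proof.* In case 1), (8) gives $\mu d|Zx|\ge\mu\bar d^{3/2}\ge\delta$ wherever $d>\bar d$, so $\dot d\le0$ there by (5). In case 2), the disturbance terms in (9) cancel, so $d$ is nonincreasing. In both cases $d\le\bar d$ for all time.

Whenever $e<\sigma_r$, (8) now gives $M\le\bar N$, and therefore $|w|\le\delta$ in both cases. By (7),

$$e\rho\ge e\,(e/\sigma_r)^\nu(\sigma_r-e)/\bar N.$$

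At $e=\sigma_r/2$ the right side is at least $\sigma_r^2/(4\sqrt2\bar N)>\delta$. By (4), $\dot e\le0$ whenever $e$ is near $\sigma_r/2$, which proves invariance. The estimate is Lemma 1 with $N\equiv\bar N$. ∎

The theorem gives the correct order of the robustness gained from a small balancing term.

**Corollary 2.** *Let $(n,m)\ne(1,1)$ and $Z(0)\in\mathcal T$. Let $\delta_*(\mu)$ be the infimum of $\|w\|_\infty$ over the disturbances for which $e$ reaches $\sigma_r$. Then, for all sufficiently small $\mu>0$,*

$$c\,\mu^{1/4}\le\delta_*(\mu)\le C\mu^{1/4}.$$

*Proof.* Take $\bar d=\mu^{-1/2}$, which exceeds $d(0)$ for small $\mu$. Then $\mu\bar d^{3/2}=\mu^{1/4}$ and $\bar N\le C\mu^{-1/4}$, so Theorem 5 gives the lower bound.

On the path of Lemma 3 we have $|Z|\le CR$, and hence $|\nabla\mathcal L_\mu|\le C(R^{-1}+\mu R^3)$. Choosing $R=\mu^{-1/4}$ and applying (19) gives the upper bound. ∎

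## V. Conclusions and Future Works

We determined for which $L^p$ disturbances the gradient flow of a single hidden-layer linear network is ISS, in all dimensions and for all nonzero targets. Small integrable or finite-energy errors are tolerated from every initialization at which exact training succeeds. Arbitrary persistent errors are tolerated forever only in the case studied in [1]. In all other dimensions, errors of amplitude $\delta$ can undo training on the time scale $\delta^{-2}$, at the rate given in Theorem 3. They do so by unbalancing the layers, and a balancing term of weight $\mu$ restores a margin of order $\mu^{1/4}$.

Several questions remain. The constants of Theorem 2 are explicit near the target set, through Lemma 1, but for a general compact set they depend on the time needed to pass the saddles. It would be useful to bound that time for random initializations. Our lower bounds use adversarial disturbances, and random errors may act on a different time scale. Finally, the inequalities of [8] suggest a route to a similar classification for deeper networks.
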